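# The Gradient Complexity of Large-Scale Non-convex Constrained Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for distributionally robust optimization (DRO) use loss values to weight the samples and loss gradients to update the model. This paper determines how many gradients are needed for smooth non-convex losses under a Cressie-Read constraint of order $k\in(1,2]$. The SFK-DRO algorithm of Zhang et al. (2024) uses $O(\epsilon^{-3k_*-1})$ gradients and $O(\epsilon^{-3k_*-5})$ values, where $k_*=k/(k-1)$. We prove that the optimal number of gradients is $\Theta(\epsilon^{-5/2-1/k})$ for their stationarity criterion, and $\Theta(\epsilon^{-2-2/k})$ for stationarity of the Moreau envelope. Our algorithm's query counts are independent of the dataset size and the dimension, and under the first criterion it also uses fewer values than SFK-DRO. The lower bounds cover all randomized algorithms that use a dimension-free number of values and whose output is not substantially worse than the starting point.

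## 1 Introduction

A model trained by empirical risk minimization is tuned to one distribution $P_0$, and it can fail when the test data follow another. Constrained DRO guards against this by minimizing

$$R(x)=\sup_{Q:\,D_{\varphi_k}(Q\|P_0)\le\rho}\mathbb E_{S\sim Q}[\ell(x;S)],\qquad \varphi_k(t)=\frac{t^k-kt+k-1}{k(k-1)},\tag{1}$$

where $D_{\varphi_k}$ is the Cressie-Read divergence. The case $k=2$ is the $\chi^2$-divergence.

Zhang et al. (2024) studied (1) for non-convex losses and large datasets. Their SFK-DRO algorithm draws two batches per iteration. One updates the model and needs gradients of $\ell$. The other, which is much larger, updates two dual variables and needs only values of $\ell$. For a neural network, these are backward and forward passes. This division raises a question: if forward passes do as much of the work as possible, how many backward passes remain necessary?

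The table gives the answer. Criterion (P) is that of Zhang et al., and (M) is the Moreau envelope criterion. Both are defined in Section 2.

| Method | Criterion | Gradients | Values |
|---|---|---|---|
| SFK-DRO | (P) | $O(\epsilon^{-3k_*-1})$ | $O(\epsilon^{-3k_*-5})$ |
| This paper | (P) | $\Theta(\epsilon^{-5/2-1/k})$ | $O(\epsilon^{-k_*-8}\log\frac1\epsilon)$ |
| Subgradient method, sampling from the worst-case $Q$ | (M) | $O(\epsilon^{-4})$ | a full pass per step |
| This paper | (M) | $\Theta(\epsilon^{-2-2/k})$ | $O(\epsilon^{-2k_*-12}\log\frac1\epsilon)$ |

For $\chi^2$, the gradient count drops from $\epsilon^{-7}$ to $\epsilon^{-3}$. As $k\to1$, the exponent of SFK-DRO diverges, while the optimal exponent tends to $7/2$.

### Challenges and Contributions

- The worst-case weights change quickly with $x$ and have only a bounded $k$-th moment. We compute a more stable set of weights from values alone and split them at a threshold. The heavy part is tracked by importance sampling. For the light part, we maintain a span of gradients that nearly contains every light reweighting of the current gradients.
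- Exact values reveal the inner products between sample gradients, so a lower bound cannot hide which samples are useful. In our instance, even the useful gradients must be collected in large numbers.
- The instance must move the worst-case distribution through many small groups of samples. Under (P), the resulting forces are much larger than $\epsilon$ and could create spurious stationary points. We cancel them with a translation symmetry.

### Related Work

**Non-convex DRO.** Jin et al. (2021) treat penalized DRO, and Qi et al. (2022) treat the KL constraint. Bounding the multiplier from below, as we do, follows Levy et al. (2020), Qi et al. (2022) and Zhang et al. (2024). For general non-convex concave problems, Khan and Xu (2026) obtain $O(\epsilon^{-6})$ online samples. The subgradient bound in the table follows from Davis and Drusvyatskiy (2019), and it is the best earlier gradient count for (1) that we know.

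**Saving Gradients.** Selecting backward passes by loss values is a known heuristic (Jiang et al. 2019). Our algorithm builds on the prox-linear model (Drusvyatskiy and Paquette 2019), recursive and nested variance reduction (Fang et al. 2018; Zhou, Xu, and Gu 2018), and barrier-based column selection (Batson, Spielman, and Srivastava 2012; Boutsidis, Drineas, and Magdon-Ismail 2014).

**Lower Bounds.** Chains and random embeddings are standard tools (Woodworth and Srebro 2016; Carmon et al. 2020). Arjevani et al. (2023) prove $\Omega(\epsilon^{-3})$ under mean-squared smoothness, and Peng, Tang, and Jia (2026) settle individually smooth finite sums. Closest to our construction, Li and Pan (2026) prove $\Omega(\epsilon^{-4})$ for general weakly convex functions, and our gate $\Psi_j$ has the same form as their block gate. These bounds charge for every oracle call, whereas ours leave values free.

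## 2 Preliminaries and Problem Model

### Notations

The distribution $P_0$ is uniform on $N$ samples. We write $\mathbb E_0$ for its expectation and $\|\cdot\|_q$ for the $L^q(P_0)$ norm. The symbol $\mathbb E$ refers to all other randomness, and $\|\cdot\|$ is the Euclidean or operator norm. Put $\ell_x=\ell(x;\cdot)$, $a_x=\nabla_x\ell(x;\cdot)$ and $p=k_*\ge2$. Note that $(p-1)k=p$ and $(p-1)(2-k)=p-2$.

We fix $k\in(1,2]$ and $\rho>0$. Positive constants $c,C$ depend only on these, and $\epsilon$ is sufficiently small.

### Assumptions

We use the loss class of Zhang et al. with its constants normalized. Each $\ell(\cdot;s):\mathbb R^d\to[0,1]$ is 1-Lipschitz and has a 1-Lipschitz gradient.

A *value query* at a chosen pair $(x,s)$ returns $\ell(x;s)$ exactly, and a *gradient query* returns $a_x(s)$. By smoothness, two values give a directional derivative to any prescribed accuracy. An algorithm is *dimension-free* if its number of value queries has a bound independent of $d$. This bound may depend arbitrarily on $N$ and $\epsilon$.

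### DRO Objective and Its Dual Form

Let $\omega=(1+k(k-1)\rho)^{1/k}>1$. Then $R(x)=\mathcal R(\ell_x)$, where

$$\mathcal R(h)=\max\{\mathbb E_0[wh]:w\ge0,\ \mathbb E_0w=1,\ \|w\|_k\le\omega\}.$$

By duality (Duchi and Namkoong 2021), $\mathcal R(h)=\inf_{\mu>0,\eta}\mathcal F(h;\mu,\eta)$, with

$$\mathcal F(h;\mu,\eta)=\frac{\mathbb E_0(h-\eta)_+^p}{p\mu^{p-1}}+\frac{\mu\omega^k}{k}+\eta .$$

The objective of Zhang et al. is $F(x;\mu,\eta)=\mathcal F(\ell_x;\mu,\eta)$, with their multiplier $\lambda=(k-1)\mu$. We call $w=((h-\eta)_+/\mu)^{p-1}$ the *weight* of $(h,\mu,\eta)$. Thus $\nabla_xF=\mathbb E_0[wa_x]$.

Since $h-\eta\le\mu w^{k-1}$, every test function $\tilde w\ge0$ satisfies

$$\mathcal F(h;\mu,\eta)\ge \underbrace{\mathbb E_0[\tilde wh]+\tfrac\mu k(\omega^k-\mathbb E_0\tilde w^k)+\eta(1-\mathbb E_0\tilde w)}_{\mathcal L(\tilde w;h,\mu,\eta)}+\mu D(\tilde w,w),\tag{2}$$

with equality for $\tilde w=w$. Here $D(\tilde w,w)=\mathbb E_0[\tilde w^k/k+w^k/p-\tilde ww^{k-1}]\ge0$ is a Bregman divergence.

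Call $(x,\mu,\eta)$ an *$(\epsilon,\delta)$-point* if $\|\nabla_xF(x;\mu,\eta)\|\le\epsilon$ and $F(x;\mu,\eta)-R(x)\le\delta$. The two tasks are:

- **(P)** Find an $(\epsilon,\epsilon)$-point.
- **(M)** Find $x$ with $2\|x-x^\circ\|\le\epsilon$, where $x^\circ=\arg\min_y\{R(y)+\|y-x\|^2\}$.

An algorithm *solves* a task if, on every instance, with probability at least $2/3$ its output meets the criterion and

$$R(x)\le R(0)+\tfrac14.\tag{3}$$

Condition (3) is our addition. It excludes climbing to a high plateau of a bounded loss. Our algorithm satisfies it, and our lower bound uses it.

## 3 Analysis of Constrained DRO

Throughout, $\epsilon^2\le\delta\le\epsilon$. We take $\delta=\epsilon$ for (P) and $\delta=\epsilon^2$ for (M).

### Smooth Approximation

Let $\mathcal F_\delta=\mathcal F+\frac\delta2(\mu^2+\eta^2)$ and $\mathcal H(h)=\min_{\mu\ge\delta,\eta}\mathcal F_\delta(h;\mu,\eta)$. Denote the weight at the minimizer by $w_h$.

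**Lemma 1.** *Suppose $\|h\|_\infty,\|h'\|_\infty\le3$.*

*(a) The minimizer lies in a fixed box $\mathcal M=[\delta,C]\times[-C,C]$. Moreover $\mathbb E_0w_h\le2$, $\|w_h\|_k\le C$ and $0\le\mathcal H(h)-\mathcal R(h)\le C\delta$.*

*(b) If $\mu\ge\delta$ and $w$ is the weight of $(h',\mu,\eta)$, then*
$$\mathcal F_\delta(h';\mu,\eta)\ge\mathcal H(h)+\mathbb E_0[w_h(h'-h)]+\delta D(w_h,w).$$

*(c) For every $w\ge0$, $D(w_h,w)\ge c\min\{\|w-w_h\|_k^2,\|w-w_h\|_k^k\}$.*

*(d) $c\delta\|w_h-w_{h'}\|_k^2\le\mathbb E_0[(w_h-w_{h'})(h-h')]$.*

Hence $\mathcal H$ is convex with gradient $w_h$. The function $H(x)=\mathcal H(\ell_x)$ is 2-Lipschitz, 2-weakly convex and $C/\delta$-smooth.

### Stable Weights

Define $M(x)=\min_y\{H(x+y)+50\|y\|^2\}$ and

$$y_x=\arg\min_{\|y\|\le1}\ \mathcal H(\ell_x+\langle a_x,y\rangle)+50\|y\|^2.\tag{4}$$

Let $W_x=w_h$ for $h=\ell_x+\langle a_x,y_x\rangle$. The minimizer is interior, so $g_x:=\mathbb E_0[W_xa_x]=-100y_x$.

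**Lemma 2.** *For all $x,x'$,*
$$\|g_x-\nabla M(x)\|\le\tfrac14\|\nabla M(x)\|,\qquad \|W_x-W_{x'}\|_k\le C\,\frac{\|x-x'\|+\|g_{x'}\|}{\sqrt\delta}.$$

The corresponding bound for the ordinary weights $w_{\ell_x}$ has $\delta$ in the denominator.

## 4 Split-Weight Algorithm

Fix a small constant $\zeta>0$. The constants $c,C$ do not depend on $\zeta$, but those in $O(\cdot)$ may. Set

$$r=\sqrt\delta,\quad \tau=r^{-1/k},\quad u=r^{1/p},\quad q=\lceil r/\epsilon\rceil,\quad \kappa=\frac{u}{(\zeta\epsilon)^2},\quad n_0=\frac{\tau^{2-k}}{(\zeta\epsilon)^2}.$$

Let $T=\lceil\zeta/\epsilon^2\rceil$, and let $2^J$ be the largest power of two not exceeding $1/\epsilon$.

The algorithm uses three routines. Below, $b$ is a gradient field or a scaled difference of two such fields, with $\|b(s)\|\le1$.

- **Weights**$(x)$ estimates $W_x$ from values (Lemma 3).
- **Select**$(b,n)$ returns at most $n$ vectors $b(s)$ (Lemma 4).
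- **Thin**$(v,b)$ takes a scalar function with $|v|\le\bar v=C\delta^{1-p}$. It draws $n=\lceil\kappa\bar v\rceil$ samples, keeps each with probability $\kappa|v(s)|/n$, and returns $\kappa^{-1}\sum_{\rm kept}\operatorname{sign}(v(s))b(s)$. The output has mean $\mathbb E_0[vb]$ and variance at most $\|v\|_1/\kappa$. It uses at most $2\kappa\|v\|_1$ gradients in expectation.

**Algorithm 1.** Start from $x_0=0$ and the subspace $V=\{0\}$. For $t=0,\dots,T-1$, write $a_t=a_{x_t}$ and do the following.

1. Compute $\hat W_t=\text{Weights}(x_t)$ and set $v_t=(\hat W_t-\tau)_+$.
2. If $q\mid t$, set $G_t=\text{Thin}(v_t,a_t)$. Otherwise set
$$G_t=G_{t-1}+\text{Thin}(v_t-v_{t-1},a_t)+\text{Thin}\big(\epsilon v_{t-1},(a_t-a_{t-1})/\epsilon\big).$$
3. If $2^J\mid t$, add $\text{Select}(a_t,\lceil n_0\rceil)$ to $V$. Otherwise let $2^j$ be the largest power of two dividing $t$, and add
$$\text{Select}\big((a_t-a_{t-2^j})/(2^j\epsilon),\ \lceil n_0(2^j\epsilon)^{3/2}\rceil\big).$$
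4. Let $L_t$ be the average of $\min\{\hat W_t,\tau\}\operatorname{proj}_Va_t$ over $\lceil\tau^2/(\zeta\epsilon)^2\rceil$ fresh samples. Compute it to accuracy $\zeta\epsilon$ by finite differences along an orthonormal basis of $V$.
5. Set $\hat g_t=G_t+L_t$ and $x_{t+1}=x_t-\epsilon\hat g_t/\|\hat g_t\|$, with $0/0=0$.

Return a uniformly random $\bar x\in\{x_0,\dots,x_{T-1}\}$. For (P), apply the final refinement in Appendix E.

**Theorem 1.** *Run with a constant multiple of $\epsilon$, Algorithm 1 solves (P) with $O(\epsilon^{-5/2-1/k})$ gradients and $O(\epsilon^{-k_*-8}\log\frac1\epsilon)$ values. It solves (M) with $O(\epsilon^{-2-2/k})$ gradients and $O(\epsilon^{-2k_*-12}\log\frac1\epsilon)$ values. These bounds are independent of $N$ and $d$.*

The first two routines have the following guarantees.

**Lemma 3.** *With $O(\epsilon^{-2}\delta^{-p-4}\log\frac1\epsilon)$ values and no gradients, one can compute:*

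*(a) a function $0\le\hat W\le C\delta^{1-p}$, which can be evaluated at any sample with $O(\delta^{-2})$ values, such that $\mathbb E\|\hat W-W_x\|_1\le C\zeta(\epsilon+\|g_x\|)$;*

*(b) a pair $(\mu,\eta)\in\mathcal M$ with $\mathbb E[\mathcal F_\delta(\ell_x;\mu,\eta)-H(x)]\le C\delta\epsilon^2$.*

Write $\operatorname{res}(b,V)=\sup\{\|\langle b,e\rangle\|_2:e\perp V,\ \|e\|\le1\}$.

**Lemma 4.** *With $O(n^4)$ values and $2n$ gradients, one can find at most $n$ vectors $b(s)$ whose span $V$ satisfies $\mathbb E\operatorname{res}(b,V)\le C/\sqrt n$.*

### Proof Sketch of Theorem 1

The weight above $\tau$ has mass $O(\tau^{1-k})$ and changes on the scale $r$. Tracking it costs $\epsilon^{-3}\tau^{2-2k}/r$ gradients. The remaining weight has second moment $O(\tau^{2-k})$, and maintaining $V$ for it costs $\epsilon^{-3}\tau^{2-k}$. At $\tau^k=1/r$, both costs equal $\epsilon^{-3}\delta^{1/2-1/k}$. The full proof is in Appendix E.

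## 5 Lower Bound

**Theorem 2.** *Every dimension-free randomized algorithm needs $\Omega(\epsilon^{-5/2-1/k})$ gradient queries to solve (P), and $\Omega(\epsilon^{-2-2/k})$ to solve (M).*

### The Hard Instance

The notation here and in Appendices F–H is independent of Sections 3 and 4. Let $K$ be a large constant, on which $c,C$ do not depend. Let $J$ be the largest odd integer with $r:=1/J\ge K^{10}\sqrt\delta$. Put

$$u=r^{1/p},\quad \Delta=\frac{r^2}K,\quad \gamma=K^4\epsilon,\quad \Gamma=K^6\epsilon,\quad \kappa=\frac{\gamma}{Kr},\quad T=\Big\lceil\frac1{\Gamma r}\Big\rceil .$$

Let $n$ be the least multiple of 4 with $n\ge(u/\gamma)^2$. For small $\epsilon$,

$$\gamma/2\le u/\sqrt n\le\gamma,\qquad \Gamma\le r,\qquad \gamma r\le\Delta/K^5,\qquad\delta\le\Delta/K^{19}.$$

**Variables.** A point $\xi=(t,v,y,z)$ has four parts.

- The scalar $t$ is a clock.
- The function $v$ is a real trigonometric polynomial of period 1 and degree at most $(J-1)/2$, with norm $\|v\|^2=J\int_0^1v^2$.
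- The vector $y$ has a coordinate $y_a$ for each $a\in I_1\cup\dots\cup I_T$. The block $I_j=\frac rn\mathbb Z\cap[jr-\frac r4,jr+\frac r4)$ has $n/2$ elements.
- The vector $z\in\mathbb R^T$ records completed stages.

Let $d_0$ be the total dimension, and put $\upsilon=\epsilon/\sqrt{d_0}\le r/\sqrt n$. The Dirichlet kernel $\mathcal D_t(\theta)=\frac{\sin\pi J(\theta-t)}{J\sin\pi(\theta-t)}$ has norm 1 and satisfies $\langle v,\mathcal D_\theta\rangle=v(\theta)$. Together with Parseval's identity, this gives

$$\|v\|_{L^\infty}\le\|v\|,\quad \|v\|_{L^2}=\sqrt r\|v\|,\quad\|v\|_{L^p}\le u\|v\|,\quad\|v'\|\le\frac\pi r\|v\|.\tag{5}$$

These hold for the uniform measure on the circle and on the grid $\frac rn\mathbb Z/\mathbb Z$.

**Auxiliary functions.** Fix smooth functions with bounded first and second derivatives, as follows.

- $\sigma$ is nondecreasing, equals 0 on $(-\infty,3]$ and equals 1 on $[4,\infty)$.
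- $\psi$ is bounded and nonincreasing, vanishes on $[3,\infty)$, and has $\psi'\le-1$ on $[-2,2]$.
- $\phi$ is nondecreasing, has $\phi'=0$ outside $(1,6)$, and has $\phi'\ge1+(2+2\sup\psi)\sigma'$ on $[2,5]$.
- $\Lambda$ is concave, has slope 1 on $(-\infty,-\frac14]$ and vanishes on $[\frac14,\infty)$.
- $\chi$ takes values in $[0,1]$, equals 1 on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.
- $\operatorname{sat}$ is odd and bounded, has $0\le\operatorname{sat}'\le1$, and is the identity on $[-1,1]$.

**Losses.** Each sample has loss $f_s=f_{\rm com}+h_s$. With $\tilde t=t/r$ and $\tilde z=z/r$, the common part is

$$f_{\rm com}=r\sqrt{r^2+\|v-r\mathcal D_t\|^2}+\frac\kappa2\sum_a(|y_a|-\upsilon)_+^2+\Gamma r\,\mathcal E,$$

$$\mathcal E=\tilde t-2\Lambda(\tilde t-1)+\sum_{j=1}^T\Big[(-\tilde z_j-1)_+^2-\phi(\tilde z_j)-2\sigma_j\Xi_j+(\sigma_{j-1}\Psi_j^2+\sigma_{j+1})\psi(\tilde z_j)\Big].$$

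Here $\sigma_j=\sigma(\tilde z_j)$, $\sigma_0=1$, $\sigma_{T+1}=0$, and

$$\Xi_j=\Lambda(\tilde t-j-1)-\Lambda(\tilde t-j)\in[-1,0],\qquad \Psi_j=\sigma\Big(\frac{16}n\sum_{a\in I_j}\sigma\big(\sqrt n\,y_a/r\big)\Big).$$

Take $N=m_0nJ$, where the integer constant $m_0$ satisfies $\omega(2/m_0)^{1/p}\le\frac12$ and $\sqrt\omega(1-2/m_0)>1$. There are $nJ$ *active* samples, indexed by $\theta\in\frac rn\mathbb Z/\mathbb Z$, with

$$h_\theta=\operatorname{sat}(\beta(\theta))+e_\theta,\qquad\beta=\frac{\Delta}{ru}v,\qquad e_\theta=-\sum_{a\equiv\theta\ ({\rm mod}\ 1)}\chi(t-a)\operatorname{sat}(y_a).$$

The terms of this sum have disjoint supports in $t$. Another $nJ$ samples have $h_s=\Delta$. The remaining samples are *plain* and have $h_s=0$.

Let $\mathcal S$ be a set of coordinates containing those of $t$ and $v$. Say that $\xi$ is *confined* to $\mathcal S$ if all its other coordinates have magnitude at most $\upsilon$.

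**Lemma 5.** *For a constant $C_0\ge1$, we have $f_s\ge-C_0$, $f_s(0)\le C_0$ and $|h_s|\le C_0$, and $\nabla f_s$ is $C_0$-Lipschitz.*

*Start with $\mathcal S$ equal to the coordinates of $t$ and $v$. Repeatedly add the support of some $\nabla f_s(\xi)$, with $\xi$ confined to the current set. After at most $3nT/16$ steps, $z_T\notin\mathcal S$.*

**Lemma 6.** *Write $f=(f_s(\xi))_s$, and let $w$ be the weight of $(f,\mu,\eta)$. If*
$$\mathcal F(f;\mu,\eta)\le\mathcal R(f)+\delta\quad\text{and}\quad\|\mathbb E_0[w\nabla f]\|\le\epsilon(1+\mathbb E_0w),$$
*then $z_T>5r$.*

### Proof Sketch of Theorem 2

Near stationarity, the clock sits at the first unfinished stage. The bump $v\approx r\mathcal D_t$ then moves mass of order $u$ onto about $n$ samples. Each of them pushes its own coordinate of $y$. This gives a gradient of norm about $u/\sqrt n\gg\epsilon$ until a constant fraction of these coordinates have moved. A gradient query reveals only one of them, and after a random embedding values reveal none. The total cost is $nT\asymp\epsilon^{-3}\delta^{1/2-1/k}$. The full proof is in Appendices F–H.

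## 6 Conclusion

We determined the gradient complexity of non-convex Cressie-Read constrained DRO up to constants, for every $k\in(1,2]$ and for two stationarity criteria. The $\chi^2$ constraint admits $\epsilon^{-3}$ gradients, and every smaller order requires more. Our algorithm relies on exact values, and we do not claim that its value count is optimal. The best joint use of values and gradients remains open.

## A Proof of Lemma 1

(a) Apply (2) with the constant test functions $1\pm c$, where $1+c<\min\{\omega,2\}$. This gives $\mathcal F\ge-6+c(\mu+|\eta|)$ after decreasing $c$. Since $\mathcal F_\delta(h;1,0)\le C$, the minimizer of $\mathcal F_\delta$ and all near-minimizers of $\mathcal F$ are bounded.

The optimality conditions give $\mathbb E_0w_h=1+\delta\eta$ and $\mathbb E_0w_h^k\le\omega^k+k\delta\mu$. Increasing $\mu$ by $\delta$ at a near-minimizer of $\mathcal F$ shows $\mathcal H\le\mathcal R+C\delta$. The bound $\mathcal H\ge\mathcal R$ is immediate.

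(b) The function $\mathcal L(w_h;h,\mu,\eta)+\frac\delta2(\mu^2+\eta^2)$ is convex in $(\mu,\eta)$. At the minimizer it has the same value and gradient as $\mathcal F_\delta(h;\cdot)$. It is therefore at least $\mathcal H(h)$ whenever $\mu\ge\delta$. Now apply (2) to $h'$ with test function $w_h$.

(c) Let $e=\|w-w_h\|_k$. Taylor's theorem and Hölder's inequality give

$$D(w_h,w)\ge\frac{k-1}2\mathbb E_0\frac{(w-w_h)^2}{(w+w_h)^{2-k}}\ge\frac{k-1}2\frac{e^2}{\|w+w_h\|_k^{2-k}}\ge\frac{ce^2}{(C+e)^{2-k}}.$$

(d) Apply (b) at the minimizer for $h'$, exchange $h$ and $h'$, and add. Then use (c) and $\|w_h-w_{h'}\|_k\le C$. ∎

## B Proof of Lemma 2

Let $\hat y$ attain $M(x)$, so that $\nabla M(x)=-100\hat y$ and $\|\hat y\|\le1/50$. On the unit ball, the objectives defining $\hat y$ and $y_x$ differ by at most $\|y\|^2$. They are 98- and 100-strongly convex. Thus $99\|y_x-\hat y\|^2\le\|y_x\|^2+\|\hat y\|^2$, which implies $\|y_x-\hat y\|\le\|\hat y\|/4$.

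For the second claim, let $h,h'$ be the linearized losses defining $W_x,W_{x'}$. Put $X=x'-x$ and $Y=y_{x'}-y_x$. Smoothness gives

$$|h'-h-\langle a_x,X+Y\rangle|\le\|X\|^2+\|X\|\|y_{x'}\|,\qquad\|\mathbb E_0[(W_{x'}-W_x)a_x]+100Y\|\le2\|X\|.$$

By Lemma 1(d),

$$c\delta\|W_{x'}-W_x\|_k^2\le-100\|Y\|^2+102\|X\|\|Y\|+C\|X\|^2+C\|X\|\|y_{x'}\|\le C(\|X\|+\|g_{x'}\|)^2.\qquad∎$$

## C Proof of Lemma 3

**Sketching.** Let $m=\lceil(\zeta\delta)^{-2}\rceil$, and let $\Pi\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. Define $b(s)$ by approximating $\Pi a_x(s)$ to accuracy $1/m$ with finite differences, then projecting onto the ball of radius 2. This costs $m+1$ values.

Let $\tilde y\in\mathbb R^m$ and $\tilde W$ solve (4) with $b$ in place of $a_x$. Then $100\tilde y=-\mathbb E_0[\tilde Wb]$. Put $Z=\langle a_x,g_x\rangle-\langle b,\mathbb E_0[W_xb]\rangle$. Lemma 1(d) gives

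$$c\delta\|\tilde W-W_x\|_k^2\le\mathbb E_0[(\tilde W-W_x)Z]-\|\mathbb E_0[(\tilde W-W_x)b]\|^2.$$

Hence $\|\tilde W-W_x\|_k\le C\|Z\|_p/\delta$.

Fix $s$. The variable $\langle\Pi a_x(s),\Pi g_x\rangle-\langle a_x(s),g_x\rangle$ is an average of $m$ independent centered products of Gaussians. Its $L^p$ norm over $\Pi$ is at most $C\|g_x\|/\sqrt m$. Also $\|b(s)-\Pi a_x(s)\|\le1/m+(\|\Pi a_x(s)\|-2)_+$, whose $L^{2p}$ norm is at most $C/m$ by Gaussian concentration. Minkowski's inequality and Fubini's theorem give $\mathbb E\|Z\|_p\le C(\|g_x\|/\sqrt m+1/m)$. Since $\delta\le\epsilon$,

$$\mathbb E\|\tilde W-W_x\|_k\le C\zeta(\|g_x\|+\epsilon).\tag{6}$$

**Solving the sketched problem.** Condition on $\Pi$. On $\{\|y\|\le1\}\times\mathcal M$, consider the $\delta$-strongly convex function

$$\mathcal J(y,\mu,\eta)=\mathcal F_\delta(\ell_x+\langle b,y\rangle;\mu,\eta)+50\|y\|^2.$$

At a point with weight $w$, Lemma 1(b) and the identity for $\tilde y$ give $\mathcal J-\min\mathcal J\ge\delta D(\tilde W,w)$. Lemma 1(c) gives $\mathbb E_0w^k\le C(1+D(\tilde W,w))$.

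A one-sample gradient of $\mathcal J$ costs $m+1$ values. Its norm is at most $C(1+w^k)$, and $w^k\le C\delta^{-p}$. Its second moment is therefore at most $C\delta^{-p}(1+(\mathcal J-\min\mathcal J)/\delta)$.

Run projected stochastic gradient descent with step $\alpha=\zeta^2\epsilon^2\delta^{p+1}$. The expected squared distances $d_i$ to the minimizer and the expected gaps $\Delta_i$ satisfy

$$d_{i+1}\le(1-\alpha\delta)d_i-\alpha\Delta_i+C\alpha^2\delta^{-p}.$$

Take $I=\lceil2(\alpha\delta)^{-1}\log(1/\alpha)\rceil$ steps. Return iterate $i<I$ with probability proportional to $(1-\alpha\delta)^{-i}$, using the weighting of Stich (2019). Telescoping bounds its expected gap by

$$C(1-\alpha\delta)^I/\alpha+C\alpha\delta^{-p}\le C\delta\zeta^2\epsilon^2.$$

Its weight $\hat W$ thus has $\mathbb ED(\tilde W,\hat W)\le C\zeta^2\epsilon^2$. By Lemma 1(c), $\|\hat W-\tilde W\|_k\le C(\sqrt D+D)$. Together with (6), this proves (a). The cost is $I(m+1)$ values. Running the same solver with $b=0$ proves (b). ∎

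## D Proof of Lemma 4

We first give a version of the barrier argument of Batson, Spielman, and Srivastava.

**Claim.** Every matrix $Z$ has at most $n$ columns whose span $V_Z$ satisfies $\operatorname{dist}(Zc,V_Z)^2\le3\|Z\|_F^2\|c\|^2/n$ for all vectors $c$.

Normalize $\Sigma=ZZ^\top$ to have trace 1. Starting from $A=I$, we maintain $A\succ0$ and $\operatorname{tr}(\Sigma A^{-1})\le1$.

Replace $A$ by $A'=A-\Sigma/3$. Each eigenvalue $\lambda$ of $\Sigma A^{-1}$ becomes $\lambda'=\lambda/(1-\lambda/3)$. The trace increases by at most $\frac13\sum\lambda'^2$ and is now at most $3/2$. Adding $\alpha zz^\top$ to $A'$, for a column $z$, decreases it by

$$\frac{z^\top A'^{-1}\Sigma A'^{-1}z}{1/\alpha+z^\top A'^{-1}z}.$$

Over all columns, the numerators sum to $\sum\lambda'^2$ and the terms $z^\top A'^{-1}z$ sum to at most $3/2$. Some column and some large $\alpha$ therefore restore the invariant. After $n$ rounds, $A\succ0$ gives $e^\top\Sigma e\le3/n$ for every unit $e$ orthogonal to the chosen columns. This proves the claim.

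Now draw $m=n^2$ samples, and let $B$ have columns $b(S_i)$. Then $\mathbb E\|BB^\top/m-\mathbb E_0[bb^\top]\|_F\le1/n$.

Let $\Pi$ have $16m$ rows and independent $\mathcal N(0,1/(16m))$ entries. With probability at least $1-2e^{-m/2}$, its singular values on the range of $B$ lie in $[\frac12,\frac32]$ (Vershynin 2012, Corollary 5.35). With $O(m^2)$ values, compute $\tilde B$ with $\|\tilde B-\Pi B\|\le1$. Let $Z$ be $\tilde B$ stacked on the $m\times m$ identity.

On the above event, $\|Bc\|\le3\|Zc\|$ for all $c$, and $\|Z\|_F^2\le9m$. Apply the claim to $Z$ and query the corresponding columns of $B$. Their span $V$ satisfies $\operatorname{dist}(Bc,V)^2\le243m\|c\|^2/n$. Consequently $\mathbb E\operatorname{res}(b,V)^2\le244/n+2e^{-m/2}\le C/n$. ∎

## E Proof of Theorem 1

Write $W_t=W_{x_t}$, $g_t=g_{x_t}$, $e_t=\|\hat W_t-W_t\|_1$ and $S=\sum_{t<T}(\epsilon+\mathbb E\|g_t\|)$. Lemma 3 gives $\sum_t\mathbb Ee_t\le C\zeta S$.

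**Heavy part.** Markov's inequality gives $P_0(W_t>\tau)\le Cr$. By Hölder's inequality and Lemma 2,

$$\|v_t\|_1\le Cu+e_t,\qquad\|v_t-v_{t-1}\|_1\le C\frac ur(\epsilon+\|g_t\|)+e_t+e_{t-1}.$$

Since $u\ge r$ and $r/\epsilon\le q\le T$, the $L^1$ norms of all first arguments of Thin have expected sum at most $CuS/r$. These calls use $O(\kappa uS/r)$ gradients in expectation.

Their errors are martingale differences, and each enters at most $q$ of the $G_t$. Thus

$$\sum_t\mathbb E\|G_t-\mathbb E_0[v_ta_t]\|^2\le\frac{CquS}{\kappa r}\le C\zeta^2\epsilon S.$$

By Cauchy–Schwarz and $T\epsilon\le S$, the unsquared errors sum to at most $C\zeta S$ in expectation.

**Light part.** Remove the binary digits of $t$ from lowest to highest. This writes $a_t$ as one field $a_{t'}$ with $2^J\mid t'$, plus at most one previously processed difference from each level $j<J$. The residual is a seminorm in its first argument and decreases as $V$ grows. By Lemma 4, after step 3,

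$$\mathbb E\operatorname{res}(a_t,V)\le\frac C{\sqrt{n_0}}\Big(1+\sum_{j<J}(2^j\epsilon)^{1/4}\Big)\le\frac C{\sqrt{n_0}}.$$

Also $\|\min\{W_t,\tau\}\|_2^2\le C\tau^{2-k}$ holds surely. The component of $\mathbb E_0[\min\{\hat W_t,\tau\}a_t]$ orthogonal to $V$ therefore has expected norm at most $C\zeta\epsilon+\mathbb Ee_t$. Step 4 estimates the component in $V$ with expected error at most $2\zeta\epsilon$. Combining the two parts,

$$\sum_t\mathbb E\|\hat g_t-g_t\|\le C\zeta S.\tag{7}$$

**Descent.** The inequality $M(x')\le M(x)+\langle\nabla M(x),x'-x\rangle+50\|x'-x\|^2$ and Lemma 2 give

$$M(x_{t+1})\le M(x_t)-\frac\epsilon2\|\nabla M(x_t)\|+2\epsilon\|\hat g_t-g_t\|+50\epsilon^2.$$

Sum over $t$, using (7), $0\le M\le2$ and $\|g_t\|\le\frac54\|\nabla M(x_t)\|$. For small $\zeta$ this yields $S\le C/\epsilon$ and

$$\mathbb E\|\nabla M(\bar x)\|\le C\epsilon/\zeta,\qquad\mathbb E(M(\bar x)-M(0))_+\le C\zeta.\tag{8}$$

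**Query counts.** Level $j$ of step 3 occurs at most $2T/2^j$ times. Thus Select uses $O(T+T\epsilon n_0)$ gradients. Since $u^2/r=\tau^{2-k}=\delta^{1/2-1/k}$, the total expected number of gradients is $O(\epsilon^{-3}\delta^{1/2-1/k})$. This also bounds $\mathbb E\dim V$.

The expected numbers of values are as follows.

| Routine | Values |
|---|---|
| Weights | $O(\epsilon^{-4}\delta^{-p-4}\log\frac1\epsilon)$ |
| Thin | $O(\epsilon^{-4}\delta^{-p-1})$ |
| Select | $O(T+T\epsilon n_0^4)=O(\epsilon^{-9}\delta^{4/p-2})$ |
| Step 4 | $O(\epsilon^{-4}\delta^{-1}(\delta^{-2}+\epsilon^{-3}\delta^{-1/2}))$ |

The first dominates, because $\delta\le\epsilon$ and $p+4/p\ge4$.

Let $\hat x$ minimize $\Phi=H+50\|\cdot-\bar x\|^2$. Put $e=\|\nabla M(\bar x)\|=\|\nabla H(\hat x)\|=100\|\hat x-\bar x\|$.

**Criterion (M).** Take $\delta=\epsilon^2$ and output $\bar x$. Let $s=\|\bar x^\circ-\hat x\|$. Weak convexity of $H$ and Lemma 1(a) give

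$$R(\bar x^\circ)\ge R(\hat x)-es-s^2-C\delta.$$

Combine this with the 1-strong convexity of $R+\|\cdot-\bar x\|^2$ to get $s^2/2\le2es+C\delta$. Hence $\mathbb E\|\bar x-\bar x^\circ\|=O(\epsilon)$.

**Criterion (P).** Take $\delta=\epsilon$. The function $\Phi$ is 98-strongly convex and $\beta$-smooth for an integer $\beta=O(1/\epsilon)$. Starting at $\bar x$, run stages $i=1,\dots,\lceil\log_2\epsilon^{-2}\rceil$. Each stage takes $\beta$ inexact gradient steps of size $1/\beta$. It passes on one of the $\beta$ points where it estimated a gradient, chosen uniformly.

To estimate $\nabla H(x)$, obtain a weight $w$ from Lemma 3(b). Call $\text{Thin}(w,a_x)$ with $\kappa=2^i$, and project onto the ball of radius 2. By Lemma 1(b,c), $\mathbb E\|w\|_1\le C$ and $\mathbb E\min\{1,\|w-w_{\ell_x}\|_1^2\}\le C\epsilon^2$. The mean squared error is therefore at most $C2^{-i}$.

Each step decreases $\Phi$ by at least $(\|\nabla\Phi\|^2-\|\text{error}\|^2)/(2\beta)$. The mean squared gradient norm $\Gamma_i$ after stage $i$ thus satisfies $\Gamma_i\le\Gamma_{i-1}/98+C2^{-i}$, with $\Gamma_0\le4$. At the last point $x$, both $\mathbb E\|x-\hat x\|$ and $\mathbb E\|\nabla H(x)\|$ are $O(\epsilon)$.

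One more call to Lemma 3(b) gives $(\mu,\eta)$ with $\mathbb E\|\nabla_xF\|=O(\epsilon)$ and $\mathbb E[F-R(x)]=O(\epsilon)$. This refinement uses $O(\epsilon^{-3})$ gradients in expectation, and its value count is dominated by that of the main loop.

**Success probability.** In both cases the output $x$ satisfies $R(x)\le M(\bar x)+\|x-\hat x\|$, while $M(0)\le R(0)+C\delta$. By (8), condition (3) holds with probability at least $0.9$ for small $\zeta$. Stop the algorithm if a query count exceeds a large constant times the bound on its expectation. Markov's inequality and a constant rescaling of $\epsilon$ complete the proof. ∎

## F Proof of Lemma 5

The offsets $h_s$ and their first two derivatives are bounded, since $\Delta/(ru)\le1$. We have $\mathcal E\ge-CT$, $\mathcal E(0)\le CT$ and $\Gamma rT\le2$. This gives the bounds on values.

By (5), the map $(t,v)\mapsto v-r\mathcal D_t$ has first derivative at most $C$ and second derivative at most $C/r$. The first term of $f_{\rm com}$ therefore has bounded Hessian. The second term is $\kappa$-smooth, and $\kappa\le1$.

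For the third term, $\|\nabla\Psi_j\|\le C/r$ and $\|\nabla^2\Psi_j\|\le C/r^2$. Each summand couples only neighboring blocks, and at most two of the $\Xi_j$ vary near a given $t$. Hence $\|\nabla^2\mathcal E\|\le C/r^2$ almost everywhere, which suffices because $\Gamma\le r$.

Now let $\xi$ be confined to $\mathcal S$. The derivative of $f_{\rm com}$ in any $y_a\notin\mathcal S$ vanishes, and $h_s$ contributes at most one coordinate of $y$. For $z_j\notin\mathcal S$, the derivative is a multiple of $\sigma_{j-1}\Psi_j^2+\sigma_{j+1}$.

By induction, the coordinates of $z$ in $\mathcal S$ form an initial segment, and $z_j$ can enter only when $\Psi_j>0$. This requires more than $3n/16$ coordinates of $I_j$ to lie in $\mathcal S$. So $z_T$ cannot enter within $3nT/16$ steps. ∎

## G Proof of Lemma 6

Subtract $f_{\rm com}(\xi)$ from $f$ and $\eta$. This changes neither the weight nor the gap. Let $\nu=\|h_+\|_p$. The samples with offset $\Delta$ give $\nu\ge c\Delta\ge cK^{19}\delta$.

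**Step 1: the dual variables.** Every feasible density puts mass at least $1/2$ on the plain samples. Hence $\mathcal R(h)\le(\omega^k-2^{-k})^{1/k}\nu$. On the other hand, minimizing over $\mu$ and using $\omega(2/m_0)^{1/p}\le1$ gives

$$\mathcal F\ge\eta+\omega\|(h-\eta)_+\|_p\ge\omega\nu+\min\{\eta,0\}.$$

For large $K$, the gap condition thus forces $\eta\le-c\nu$ and $\mathcal F\le\omega\nu$.

Inequality (2) with $\tilde w=\sqrt\omega\,\mathbf 1_{\rm plain}$ gives $\mu+|\eta|\le C\nu$. Then $\nu^p/(p\mu^{p-1})\le\mathcal F-\eta\le C\nu$ gives $\mu\ge c\nu$. So

$$\mu\asymp-\eta\asymp\nu,\qquad\|w\|_k\le C,\qquad\mathbb E_0w\ge c.$$

With $\bar w=w/\mathbb E_0w$, the gradient condition becomes

$$\|\nabla f_{\rm com}+\mathbb E_0[\bar w\nabla h]\|\le C\epsilon.\tag{9}$$

**Step 2: the bump.** By Hölder's inequality and (5), $\|\mathbb E_0[\bar w\nabla_vh]\|\le C\Delta/r=Cr/K$. The $v$-component of (9) then forces $\|v-r\mathcal D_t\|\le r/10$. Since $\mathcal D_t(\theta)\ge2/\pi$ for $|\theta-t|\le r/2$,

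$$\|v\|\le2r,\qquad|\beta|\le\frac{2\Delta}u<1,\qquad\beta(\theta)\ge\frac\Delta{2u}\ \text{ for }|\theta-t|\le\frac r2.\tag{10}$$

In particular, $h_\theta=\beta(\theta)+e_\theta$ near $\xi$.

**Step 3: the chain.** By the choice of $\phi$ and $\psi$, we have $\partial\mathcal E/\partial\tilde z_j\le-1$ if $\tilde z_j\le-2$ or $\tilde z_j\in[2,5]$. On $[-2,2]$ this derivative is at most $-(\sigma_{j-1}\Psi_j^2+\sigma_{j+1})$. By (9), its magnitude is at most $CK^{-6}$.

So each $\tilde z_j$ is either *off*, meaning in $(-2,2)$, or *on*, meaning above 5. If $j$ is off, then so is $j+1$. Suppose for a contradiction that $T$ is off, and let $j$ be the first off index. Then $\Psi_j\le CK^{-3}$.

**Step 4: the hidden coordinates.** Put $q_a=\bar w(a)\chi(t-a)\operatorname{sat}'(y_a)/N\ge0$, where $\bar w(a)$ is the weight of the active sample $a$ mod 1. Only the gate $\Psi_j$ contributes to $\nabla_y\mathcal E$, so $\Gamma r\|\nabla_y\mathcal E\|\le C\Gamma K^{-3}=C\gamma/K$. The gradient of the second term of $f_{\rm com}$ is within $\epsilon$ of $\kappa y$. Thus (9) gives

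$$\|\kappa y-q\|\le C\gamma/K.\tag{11}$$

On negative coordinates, $|\kappa y_a-q_a|=\kappa|y_a|+q_a$. Hence the negative part of $y$ has norm at most $Cr<1$, and

$$\mathbb E_0[\bar we_+]=\sum_{y_a<0}q_a|y_a|\le C\gamma r/K,\tag{12}$$

where $e=0$ off the active samples. By Step 1, (5) and (12),

$$c\nu\le\mathbb E_0[\bar wh_+]\le C\Delta+C\gamma r\le C\Delta.$$

Therefore $\mu\asymp-\eta\asymp\Delta$.

Write $\bar w=\mathsf w(h)$, where $\mathsf w(b)=((b-\eta)_+/\mu)^{p-1}/\mathbb E_0w$. On $(-\infty,3\Delta/u]$, this function is at most $Cu^{1-p}$ and has Lipschitz constant at most $Cu^{2-p}/\Delta$.

Call an active sample *tame* if $e_\theta\le\Delta/u$, and *wild* otherwise. Since $N=m_0n/u^p$, (10) and (12) give

$$\sum_{\rm tame}\Big(\frac{\bar w}N\Big)^2\le\frac{Cu^{2-p}}N\|\bar w\|_k^k\le C\gamma^2,\qquad\mathbb E_0[\bar w\mathbf 1_{\rm wild}]\le\frac{C\gamma u}r.\tag{13}$$

Coordinates with $y_a\ge0$ and $q_a>0$ belong to distinct tame samples. By (11) and (13), $\|y\|\le C\gamma/\kappa=CKr$.

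**Step 5: the clock.** Test (9) in the direction $(\dot t,\dot v)=(1,-v')$, which has bounded norm. This direction translates $v$ and $\mathcal D_t$ together, so the first term of $f_{\rm com}$ has zero derivative. The part of $\mathcal E$ that depends on $t$ telescopes to $\tilde t-2\Lambda(\tilde t-j)$. Therefore

$$\Gamma|1-2\Lambda'(\tilde t-j)|\le C\epsilon+\Big|\frac1N\sum_\theta\mathsf w(\beta)\beta'\Big|+\frac1N\sum_\theta\Big(|\bar w-\mathsf w(\beta)||\beta'|+\bar w|\partial_te_\theta|\Big).\tag{14}$$

The function $\mathsf w(\beta)\beta'$ is the derivative of a periodic function, so its integral is zero. By (5), $\beta,\beta',\beta''$ have $L^p$ norms at most $C\Delta$, $C\Delta/r$ and $C\Delta/r^2$. Hölder's inequality then bounds the total variation of $\mathsf w(\beta)\beta'$ by $C\Delta/r^2\le C$. The first sum in (14) is $1/m_0$ times a Riemann sum, so its magnitude is at most $C/(nJ)\le C\gamma^2$.

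On wild samples, $|\bar w-\mathsf w(\beta)|\le\bar w$, $|\beta'|\le Cr/u$ and $|\partial_te_\theta|\le Cr$. By (13), they contribute at most $C\gamma$ to the last sum.

By Cauchy–Schwarz, (5) and (13), tame samples contribute at most

$$\frac{Cu^{2-p}}\Delta\cdot\frac{\|y\|}{\sqrt N}\cdot\frac{\Delta}{u\sqrt r}+C\gamma\|y\|\le\frac{CKu}{\sqrt n}+CK\gamma r\le CK\gamma.$$

The right side of (14) is thus at most $CK\gamma$, which is less than $\Gamma=K^2\gamma$. It follows that $|t-jr|<r/4$.

**Step 6: the contradiction.** Since $\Psi_j<1$, at least $n/4$ indices $a\in I_j$ have

$$y_a<4r/\sqrt n\le4\gamma r/u\le\Delta/(4u).$$

For each of them, $|a-t|\le r/2$ and $|y_a|<1$. By (10), the corresponding offset is at least $\Delta/(4u)$. Hence $q_a\ge cu^{1-p}/N\ge c\gamma/\sqrt n$, whereas $\kappa y_a\le4\gamma/(K\sqrt n)$. For large $K$ this gives $\|\kappa y-q\|\ge c\gamma$, contradicting (11). ∎

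## H Proof of Theorem 2

**Embedding.** Let $U\in\mathbb R^{d\times d_0}$ have independent $\mathcal N(0,1/d)$ entries. Put $A=100C_0$ and $\operatorname{cap}(b)=\int_0^b\min\{1,2(1-s)_+\}\,ds$. Define

$$g_s(x)=\frac{f_s(U^\top x)+C_0+\epsilon^2\|x\|^2/A^2}{A},\qquad\ell(x;s)=\operatorname{cap}(g_s(x)).$$

Call $U$ *regular* if its singular values lie in $[\frac12,2]$. This has probability tending to 1 as $d\to\infty$.

For regular $U$, the function $g_s$ is nonnegative and $\frac1{20}$-smooth, so $\|\nabla g_s\|^2\le g_s/10$. It follows that $\ell$ takes values in $[0,\frac34]$ and is 1-Lipschitz and 1-smooth. For every $U$, it equals $\frac34$ outside the ball of radius $\varrho=A^{3/2}/\epsilon$.

**A solution must reach the last stage.** Let $U$ be regular, and let $x$ satisfy (3). Since $g_s(0)\le0.02$ and $|g_s-g_{s'}|\le0.02$, every $g_s(x)$ is at most $0.29$. So $\|x\|\le\varrho$, and $\ell(\cdot;s)=g_s$ near $x$.

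Put $\epsilon'=\epsilon/(2A)$, and suppose $(x,\mu,\eta)$ is an $(\epsilon',\delta/A)$-point. Scaling $\mu$ by $A$, and scaling and shifting $\eta$, gives the same weight $w$ for $f$ with gap at most $\delta$. Regularity gives

$$\|\mathbb E_0[w\nabla f]\|\le2A\epsilon'+\frac{4\epsilon^2\varrho}{A^2}\mathbb E_0w\le\epsilon(1+\mathbb E_0w).$$

By Lemma 6, $z_T(U^\top x)>5r$. With $\delta=\epsilon$, this covers (P) at accuracy $\epsilon'$.

Now suppose $x$ satisfies (M) at accuracy $\epsilon'$, and take $\delta=\epsilon^2$. The point $x^\circ$ also satisfies (3). By Danskin's theorem, $2(x-x^\circ)=\mathbb E_0[\tilde wa_{x^\circ}]$ for a worst-case density $\tilde w$.

By Step 1 of Appendix G, the near-optimal dual pairs at $x^\circ$ lie in a compact subset of $\{\mu>0\}$. So the dual infimum is attained, and by (2) its weight equals $\tilde w$. Thus $x^\circ$ extends to an $(\epsilon',0)$-point, and $z_T(U^\top x)>5r-\epsilon'$.

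In both cases, success requires $\|x\|\le\varrho$ and $z_T(U^\top x)>\upsilon$.

**Values do not reveal coordinates.** Fix the random seed of an algorithm that makes at most $3nT/16$ gradient queries. Treat its output as a final value query. Its total number of queries has a bound $Q$ independent of $d$, and we enforce both budgets for every $U$. Queries outside the ball of radius $\varrho$ carry no information and can be discarded.

We give the algorithm extra information. It starts with the columns of $U$ indexed by $t$ and $v$. Every query at $x$ reveals $U^\top x$. A gradient query also reveals the columns indexed by the support of $\nabla f_s(U^\top x)$. These data determine the true answers.

Let $\mathcal S$ index the revealed columns, and let $X$ be the span of past queries. The history consists of adaptively chosen linear measurements of a Gaussian matrix. All of them are orthogonal to the block $\operatorname{proj}_{X^\perp}U_{\mathcal S^c}$, so conditionally this block keeps its original distribution.

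If $e_i$ is the $i$-th Gram–Schmidt vector of the queries and $\mathcal S_i$ is the revealed set when it is chosen, then $\mathbb E\|U_{\mathcal S_i^c}^\top e_i\|^2\le d_0/d$. Since $\mathcal S$ only grows, every query satisfies

$$\|U_{\mathcal S^c}^\top x\|^2\le\varrho^2\sum_i\|U_{\mathcal S_i^c}^\top e_i\|^2.$$

With probability at least $1-\varrho^2Qd_0/(d\upsilon^2)$, every $U^\top x$ is therefore confined to the current $\mathcal S$. On this event, Lemma 5 gives $|z_T(U^\top x)|\le\upsilon$ for an output in the ball, so the algorithm fails.

For large $d$, averaging over the seed and $U$ gives a regular $U$ on which the success probability is below $2/3$. Finally, since $K$ is a constant,

$$\frac{3nT}{16}\ge\frac{3u^2}{16\gamma^2\Gamma r}=\Omega(\epsilon^{-3}\delta^{1/2-1/k}).$$

Taking $\delta=\epsilon$ and $\delta=\epsilon^2$ proves the two bounds. ∎
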